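\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algo}{The dual TIGRA algorithm}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\astar}{\alpha^*}
\newcommand{\ab}{{\bar\alpha}}
\newcommand{\qa}{\bar q}
\newcommand{\xa}{x_\alpha^\delta}
\newcommand{\xaj}{x_{\alpha_j}^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\Pa}{\Phi_\alpha}
\newcommand{\cB}{\mathcal B}

\title[Convergence of the dual TIGRA algorithm]{A short proof of global convergence for the dual TIGRA algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
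\keywords{Tikhonov regularization, sparsity, global optimization, TIGRA, Bregman distance, relative smoothness}
\subjclass[2020]{65J20, 47J06, 90C26}

\begin{document}

\begin{abstract}
Wang, Anzengruber, Ramlau and Han showed that their dual TIGRA method approximates, from an arbitrary starting point, a global minimizer of the Tikhonov functional with a nonlinear operator and an $\ell^p$ penalty, $1<p\le2$. We give a short, self-contained proof. It rests on one inequality: at a point with small residual, the functional lies above its tangent plane by a multiple of the Bregman distance, on the whole space. Convergence of the inner iteration, the passage to the next regularization parameter and termination all follow from it. The proof covers the original parameter choices. It also admits constant step-sizes, with a linear rate, and a reduction factor that does not depend on the starting point.
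\end{abstract}

\maketitle

\section{Introduction}

Variational methods are a standard way to stabilize an ill-posed equation $F(x)=y$. Their theory is available in Hilbert and in Banach spaces \cite{ehn,skhk}, and $\ell^p$ penalties with $p<2$ are used when a sparse solution is expected \cite{ddd}. This theory is about global minimizers. If $F$ is nonlinear, the functional need not be convex, and a descent method may fail to find one.

Ramlau's TIGRA method \cite{r02,r03} deals with this in Hilbert spaces by continuation. It runs gradient descent for a decreasing sequence of regularization parameters and starts each run where the previous one ended. Kokurin \cite{k1,k2} justified such two-level schemes, again in Hilbert spaces, by locating domains on which the Tikhonov functional is strongly convex. Wang, Anzengruber, Ramlau and Han \cite{warh} carried the method over to
\begin{equation}\label{eq:Phi}
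 \Pa(x):=\frac12\|F(x)-\yd\|^2+\frac\alpha p\|x\|_{\ell^p}^p,\qquad 1<p\le2,
\end{equation}
by taking the gradient steps in the dual space. A version for $p$-convex penalties with $p\ge2$ is due to Zhong and Wang \cite{zw}.

Our subject is the main result of \cite{warh}, which consists of Proposition~4.2 and Theorem~3.9 there (all numbers refer to the arXiv version). It says that the iterates stay in prescribed Bregman balls around the global minimizers $\xa$, that each inner iteration converges to its minimizer, and that the discrepancy principle stops the method before $\alpha$ falls below an explicit threshold $\astar$. The only proof known to us is the original one. We derive the result instead from the inequality
\begin{equation}\label{eq:intro}
 \Pa(z)\ge\Pa(x)+\langle\nabla\Pa(x),z-x\rangle+\gamma\alpha D(z,x),
\end{equation}
where $D$ is the Bregman distance of the penalty. In \cite[Theorem~3.2]{warh} it is obtained for $x$ and $z$ near $\xa$ and on a common line through $\xa$. In fact it only requires a small residual at $x$, and $z$ is \emph{arbitrary}. We use it in three ways.

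\medskip
\begin{itemize}
 \item Together with the three-point identity, it shows that a dual gradient step contracts the Bregman distance to $\xa$.
 \item With $z$ the minimizer for the \emph{next} parameter, it shows that the last iterate of one level is an admissible starting point for the next.
 \item With $z=\xa$, it bounds the error by the gradient, which gives termination.
\end{itemize}
\medskip

The first item replaces the separate analyses of Bregman monotonicity and of descent in \cite[Sections~6.4 and~6.5]{warh}, and needs no convexity or smoothness estimates in the dual space. The second removes the Lipschitz estimate for $\alpha\mapsto\xa$ in \cite[Proposition~2.9, Lemma~3.10]{warh}. An explicit radius replaces the coercivity argument of \cite[Section~6.3]{warh}. No result of \cite{warh} is used.

The computation in the first item is not new. It is the standard analysis of Bregman gradient methods, based on the identity of Chen and Teboulle \cite{ct} and on relative smoothness and relative strong convexity \cite{bbt,bdx,lfn}; see \cite{gf} for a local version in a nonconvex problem. Controlling a warm start through gaps in the objective is also familiar from convex path following, e.g.\ \cite{nt}. What we add is that \eqref{eq:intro} holds for all $z$ under the hypotheses of \cite{warh}, and that it governs both loops of the algorithm.

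Section~\ref{sec:prelim} contains the assumptions and the a priori bounds. Section~\ref{sec:dual} establishes \eqref{eq:intro} and applies it to the inner iteration and to the parameter update. The global convergence theorem follows in Section~\ref{sec:global}, where we also compare our parameter conditions with those of \cite{warh} and record three misprints there. Two routine computations are deferred to Section~\ref{sec:proofs}, and a list of constants closes the paper.

\section{Preliminaries}\label{sec:prelim}

Fix $1<p\le2$ and let $1/p+1/q=1$. We consider a weakly sequentially closed operator $F$ from $X=\ell^p$ into a real Hilbert space $Y$, and data with $\|y-\yd\|\le\delta$, where $\delta>0$. The convex functional $f_p(x):=\frac1p\|x\|^p$ has the gradient
\[
 J_p(x)=\{|x_i|^{p-1}\operatorname{sgn}x_i\}_{i\in\mathbb N}\in\ell^q .
\]
This duality mapping is a homeomorphism of $\ell^p$ onto $\ell^q$ with inverse $J_q$. It is uniformly continuous, because the scalar form of the inequality $\|J_p(x)-J_p(z)\|\le2\|x-z\|^{p-1}$ can be raised to the power $q$ and summed. The Bregman distance of $f_p$ is
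\[
 D(z,x):=f_p(z)-f_p(x)-\langle J_p(x),z-x\rangle .
\]
We need one classical estimate for it (cf.\ \cite{xr}), which is proved in Section~\ref{ssec:lp}.

\begin{lemma}\label{lem:lp}
If $b>0$ and $\|x\|,\|z\|\le b$, then $D(z,x)\ge\frac{p-1}2\,b^{p-2}\|z-x\|^2$.
\end{lemma}

The following hypotheses are those of \cite{warh}, and they are in force throughout.

\begin{assumption}\label{ass:main}
$F$ is Fr\'echet differentiable, and there are $L,c,\varrho>0$ and $s>2$ with $sc\varrho<1$ such that
\begin{enumerate}
 \item\label{a:lip} $\|F'(z)-F'(x)\|\le L\|z-x\|$ for all $x,z\in X$;
 \item\label{a:nl} $R_F(z,x):=F(z)-F(x)-F'(x)(z-x)$ satisfies $\|R_F(z,x)\|\le cD(z,x)$ for all $x,z\in X$;
 \item\label{a:src} $J_p(\xd)=F'(\xd)^*\omega$ for an $f_p$-minimizing solution $\xd$ of $F(x)=y$ and some $\omega\in Y$ with $\|\omega\|\le\varrho$.
\end{enumerate}
\end{assumption}

For $\alpha>0$ the functional $\Pa$ has a global minimizer $\xa$. Indeed, along a minimizing sequence both $x_n$ and $F(x_n)$ are bounded, so a subsequence of each converges weakly, and it remains to use weak closedness and the weak lower semicontinuity of norms. The gradient
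\[
 \nabla\Pa(x)=F'(x)^*(F(x)-\yd)+\alpha J_p(x)
\]
is continuous, is bounded on bounded sets, and vanishes at $\xa$. We keep the constants
\begin{align*}
 \gamma&:=\frac{1-sc\varrho}2, & A&:=\Big(\frac{p}{2\astar}\|F(0)-\yd\|^2\Big)^{1/p},\\
 \astar&:=\frac{\delta}{(s-2)\varrho}, & K&:=LA+\|F'(0)\|
\end{align*}
of \cite{warh}. The next bounds also appear there; the argument for the residual goes back to Resmerita and Scherzer \cite{rs}.

\begin{lemma}\label{lem:apriori}
For $\alpha\ge\astar$ we have $\|\xa\|\le A$, $\|F'(\xa)\|\le K$ and
\begin{equation}\label{eq:res}
 \|F(\xa)-\yd\|\le\delta+2\varrho\alpha\le s\varrho\alpha .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\alpha f_p(\xa)\le\Pa(0)$, and the second then follows from (\ref{a:lip}). By (\ref{a:nl}), (\ref{a:src}) and $c\varrho<1$, every $x\in X$ satisfies
\[
 f_p(x)-f_p(\xd)=D(x,\xd)+\langle\omega,F(x)-y-R_F(x,\xd)\rangle\ge-\varrho\|F(x)-y\| .
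\]
With $e:=\|F(\xa)-\yd\|$, the inequality $\Pa(\xa)\le\Pa(\xd)$ therefore gives $e^2-\delta^2\le2\alpha\varrho(e+\delta)$. Divide by $e+\delta$ and use $\delta\le(s-2)\varrho\alpha$.
\end{proof}

\section{The dual gradient descent method with continuation}\label{sec:dual}

For given $\alpha$, we denote the dual gradient step of size $\beta\ge0$ from $x$ by
\begin{equation}\label{eq:step}
 x(\beta):=J_q\big(J_p(x)-\beta\nabla\Pa(x)\big).
\end{equation}

\begin{algo}
Given $\bar x_0\in X$, $\alpha_0>0$ and $\qa\in(0,1)$, put $x_{0,0}:=\bar x_0$ and $\alpha_j:=\qa^{\,j}\alpha_0$. For $j=0,1,2,\dots$ do the following.
\begin{itemize}
 \item[1.] With $\alpha=\alpha_j$, compute $x_{j,k+1}:=x_{j,k}(\beta_{j,k})$ up to the first index $k^*=k^*(j)\ge0$ for which $\|\nabla\Phi_{\alpha_j}(x_{j,k^*})\|\le C_j$.
 \item[2.] If $\|F(x_{j,k^*})-\yd\|\le\tau\delta$, put $j^*:=j$ and stop. Otherwise put $x_{j+1,0}:=x_{j,k^*}$.
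\end{itemize}
\end{algo}

The parameters are specified in Section~\ref{sec:global}. In the rest of this section $\alpha\ge\astar$.

\subsection{A global lower bound for the Tikhonov functional}

Let $B_r(x)$ be the closed norm ball. We work with the radius from \cite[(3.3)]{warh},
\[
 r_\alpha:=\frac2{1+\sqrt2}\min\Big\{\frac{\gamma\alpha}{csK},\sqrt{\frac{\gamma\alpha}{10cL}}\Big\},
\]
and put
\begin{equation}\label{eq:const}
 K_\alpha:=K+Lr_\alpha,\qquad
 \mu_\alpha:=\frac{p-1}2(A+2r_\alpha)^{p-2},\qquad
 \Lambda_\alpha:=\frac{2K_\alpha^2}{\mu_\alpha}+2\alpha .
\end{equation}
All that matters about $r_\alpha$ is that it increases to infinity with $\alpha$ and that $cK_\alpha r_\alpha\le(\frac1s+\frac1{10})\gamma\alpha\le\gamma\alpha$. By the mean value inequality, $F$ has Lipschitz constant $K_\alpha$ on $B_{r_\alpha}(\xa)$ and $2K_\alpha$ on $B_{2r_\alpha}(\xa)$. By Lemma~\ref{lem:lp},
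\begin{equation}\label{eq:mu}
 D(z,x)\ge\mu_\alpha\|z-x\|^2\qquad\text{for }x,z\in B_{2r_\alpha}(\xa).
\end{equation}
Finally, write $R_\alpha(z,x):=\Pa(z)-\Pa(x)-\langle\nabla\Pa(x),z-x\rangle$.

\begin{theorem}\label{thm:key}
If $x\in B_{r_\alpha}(\xa)$, then
\begin{align}
 R_\alpha(z,x)&\ge\gamma\alpha D(z,x) &&\text{for all }z\in X,\label{eq:lower}\\
 R_\alpha(z,x)&\le\Lambda_\alpha D(z,x) &&\text{for all }z\in B_{2r_\alpha}(\xa).\label{eq:upper}
\end{align}
\end{theorem}

\begin{proof}
Expanding the square in \eqref{eq:Phi} around $F(x)$ gives
\[
 R_\alpha(z,x)=\tfrac12\|F(z)-F(x)\|^2+\langle F(x)-\yd,R_F(z,x)\rangle+\alpha D(z,x).
\]
By \eqref{eq:res}, $c\|F(x)-\yd\|\le sc\varrho\alpha+cK_\alpha r_\alpha\le(1-\gamma)\alpha$. The middle term thus has modulus at most $(1-\gamma)\alpha D(z,x)$. The first term is nonnegative, and for $z\in B_{2r_\alpha}(\xa)$ it is at most $2K_\alpha^2\|z-x\|^2\le2K_\alpha^2D(z,x)/\mu_\alpha$.
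\end{proof}

Taking $x=\xa$ in \eqref{eq:lower} shows that the global minimizer is unique. Taking $z=\xa$ gives $\gamma\alpha D(\xa,x)\le\|\nabla\Pa(x)\|\,\|x-\xa\|$, so that, by \eqref{eq:mu},
\begin{equation}\label{eq:err}
 \|x-\xa\|\le\frac{\|\nabla\Pa(x)\|}{\gamma\alpha\mu_\alpha}\qquad\text{for }x\in B_{r_\alpha}(\xa).
\end{equation}

\subsection{Regions of convergence and initial values}\label{ssec:init}

Fix any numbers $d_\alpha>0$ that are nondecreasing in $\alpha$, tend to infinity, and satisfy
\begin{equation}\label{eq:ball}
 \cB_\alpha:=\{x\in X: D(\xa,x)\le d_\alpha\}\subset B_{r_\alpha}(\xa).
\end{equation}
The radii used in \cite{warh} are of this kind. An explicit choice is
\[
 d_\alpha=\psi(r_\alpha),\qquad\psi(t):=\tfrac{p-1}2(A+t)^{p-2}t^2 .
\]
Indeed, $\psi$ is strictly increasing and unbounded on $(0,\infty)$, and Lemma~\ref{lem:lp} gives $D(\xa,x)\ge\psi(\|x-\xa\|)$ for $x\ne\xa$.

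For fixed $\bar x_0\in X$, the distance $D(\xa,\bar x_0)$ is bounded in $\alpha$, because $\|\xa\|\le A$. Hence $\bar x_0\in\cB_\alpha$ for all sufficiently large $\alpha$.

\subsection{Convergence of the inner iteration}

One estimate describes the effect of a step on both the Bregman distance and the functional.

\begin{proposition}\label{pro:step}
Let $x\in\cB_\alpha$ and $0\le\beta\le1/\Lambda_\alpha$. Then $x(\beta)\in\cB_\alpha$, and for all $z\in X$
\begin{equation}\label{eq:contract}
 D(z,x(\beta))+\beta\big(\Pa(x(\beta))-\Pa(z)\big)\le(1-\gamma\alpha\beta)\,D(z,x).
\end{equation}
\end{proposition}

\begin{proof}
Write $x^+=x(\beta)$. The definitions of $D$ and $x^+$ give the three-point identity
\[
 D(z,x)-D(x^+,x)-D(z,x^+)=\langle J_p(x^+)-J_p(x),z-x^+\rangle=\beta\langle\nabla\Pa(x),x^+-z\rangle .
\]
Hence the left-hand side of \eqref{eq:contract} equals
\begin{equation}\label{eq:brackets}
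 \big[D(z,x)-\beta R_\alpha(z,x)\big]-\big[D(x^+,x)-\beta R_\alpha(x^+,x)\big].
\end{equation}
Suppose first that $x^+\in B_{2r_\alpha}(\xa)$. The second bracket is then nonnegative by \eqref{eq:upper}, and \eqref{eq:contract} follows from \eqref{eq:lower}. With $z=\xa$ it yields $x^+\in\cB_\alpha\subset B_{r_\alpha}(\xa)$.

This shows that the continuous function $\beta\mapsto\|x(\beta)-\xa\|$ takes no value in $(r_\alpha,2r_\alpha]$ on $[0,1/\Lambda_\alpha]$. It is at most $r_\alpha$ at $\beta=0$, hence on the whole interval. So the case just treated is the only one.
\end{proof}

Now let $x_{k+1}=x_k(\beta_k)$, and let
\[
 \Delta_k:=\Pa(x_k)-\inf_{t>0}\Pa(x_k(t))\ge0
\]
be the decrease available to an exact line search. We admit all step-sizes with
\begin{equation}\label{eq:beta}
 \eta\,\frac{\min\{1,\Delta_k\}}{1+\|\nabla\Pa(x_k)\|^2}\le\beta_k\le\frac1{\Lambda_\alpha}
\end{equation}
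for some $\eta>0$ independent of $k$. Every constant step-size in $(0,1/\Lambda_\alpha]$ qualifies. The lower bound has this weak form in order to include the rule of \cite{warh}.

\begin{theorem}\label{thm:inner}
Let $x_0\in\cB_\alpha$ and let \eqref{eq:beta} hold. Then all $x_k$ lie in $\cB_\alpha$, the values $\Pa(x_k)$ are nonincreasing, and
\begin{equation}\label{eq:rate}
 D(\xa,x_k)\le\exp\Big(-\gamma\alpha\sum_{i<k}\beta_i\Big)D(\xa,x_0).
\end{equation}
Moreover, $x_k\to\xa$ and $\nabla\Pa(x_k)\to0$ in norm.
\end{theorem}

\begin{proof}
The first three assertions follow by induction from Proposition~\ref{pro:step}, with $z=x_k$ and $z=\xa$. If $\sum\beta_k=\infty$, then $x_k\to\xa$ by \eqref{eq:rate} and \eqref{eq:mu}.

Otherwise $\beta_k\to0$. The gradients are bounded on $\cB_\alpha$, so \eqref{eq:beta} forces $\Delta_k\to0$. Apply Proposition~\ref{pro:step} with $z=x_k$ to the trial point $\hat x_k:=x_k(1/\Lambda_\alpha)$. It gives $\hat x_k\in\cB_\alpha$ and
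\[
 \Lambda_\alpha\mu_\alpha\|x_k-\hat x_k\|^2\le\Lambda_\alpha D(x_k,\hat x_k)\le\Pa(x_k)-\Pa(\hat x_k)\le\Delta_k\to0 .
\]
Since $J_p$ is uniformly continuous, $\nabla\Pa(x_k)=\Lambda_\alpha(J_p(x_k)-J_p(\hat x_k))\to0$, and $x_k\to\xa$ by \eqref{eq:err}. In both cases $\nabla\Pa(x_k)\to\nabla\Pa(\xa)=0$.
\end{proof}

\subsection{Reducing the regularization parameter}

Here we use that the point $z$ in \eqref{eq:lower} is arbitrary: nothing has to be known in advance about the position of the next minimizer.

\begin{proposition}\label{pro:update}
Let $\qa\in(0,1)$ and $\ab:=\qa\alpha\ge\astar$. If $x\in\cB_\alpha$ and
\[
 (1-\qa)\,s\varrho KA\le\frac{\gamma d_\ab}3,\qquad
 \|\nabla\Pa(x)\|\le\frac{\gamma\alpha d_\ab}{3r_\alpha},
\]
then $x\in\cB_\ab$.
\end{proposition}

\begin{proof}
Let $z:=x_\ab^\delta$. Testing $\nabla\Phi_\ab(z)=0$ with $z$ and using Lemma~\ref{lem:apriori}, we get
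\[
 f_p(z)\le\|z\|^p=\ab^{-1}\langle\yd-F(z),F'(z)z\rangle\le s\varrho KA .
\]
For every $u\in X$ we have $\Phi_\ab(z)\le\Phi_\ab(u)\le\Pa(u)$, and therefore
\[
 \Pa(z)-\Pa(u)\le(\alpha-\ab)f_p(z)\le\gamma\alpha d_\ab/3 .
\]
So \eqref{eq:lower} gives
\[
 D(z,u)\le\frac{d_\ab}3+\frac{\|\nabla\Pa(u)\|}{\gamma\alpha}\,\|z-u\|\qquad\text{for all }u\in B_{r_\alpha}(\xa).
\]
We apply this twice. At $u=\xa$ the gradient vanishes, so $\xa\in\cB_\ab$, and $\|z-\xa\|\le r_\ab\le r_\alpha$ by \eqref{eq:ball}. Thus $\|z-x\|\le2r_\alpha$, and $u=x$ gives $D(z,x)\le\frac13d_\ab+\frac23d_\ab=d_\ab$.
\end{proof}

\section{The global convergence theorem}\label{sec:global}

We first gather the conditions on the parameters of the algorithm.

\begin{assumption}\label{ass:par}
With (\ref{p:beta}) and (\ref{p:C}) required for all $j$ such that $\alpha_j\ge\astar$, suppose that
\begin{enumerate}
 \item\label{p:init} $\alpha_0\ge\astar$ and $\bar x_0\in\cB_{\alpha_0}$;
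 \item\label{p:q} $\qa\in(0,1)$ and $(1-\qa)\,s\varrho KA\le\gamma d_{\astar}/3$;
 \item\label{p:beta} the step-sizes $\beta_{j,k}$ satisfy \eqref{eq:beta} with $\alpha=\alpha_j$ and some $\eta=\eta_j>0$;
 \item\label{p:C} the tolerances satisfy
 \[
  0<C_j\le\frac{\gamma\alpha_j\mu_{\alpha_j}\delta}{K_{\alpha_j}}
  \qquad\text{and, if }\alpha_{j+1}\ge\astar,\qquad
  C_j\le\frac{\gamma\alpha_jd_{\alpha_{j+1}}}{3r_{\alpha_j}};
 \]
 \item\label{p:tau} $\tau\ge2+\dfrac2{\qa(s-2)}$.
\end{enumerate}
\end{assumption}

By Section~\ref{ssec:init}, these conditions can be met for every $\bar x_0\in X$. When comparing them with \cite{warh}, we correct three misprints in its arXiv version.
\begin{itemize}
 \item The two loop conditions of Algorithm~1 are printed the wrong way round. We follow the description in the text.
 \item The line search defining $\phi_{j,k}$ in Theorem~3.7 must run along the negative gradient. With the printed sign, all step-sizes would vanish for linear $F$ and $p=2$.
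 \item The proof of Proposition~6.5 drops the square on $\|F'(x_k)\|$ when it estimates a term $\|F'(x_k)h\|^2$. The summand $(Lr_\alpha+K)/c_p(\alpha)$ of the constant $M_\alpha$ should accordingly read $(Lr_\alpha+K)^2/c_p(\alpha)$.
\end{itemize}
The following comparison of constants is carried out in Section~\ref{ssec:compare}.

\begin{lemma}\label{lem:compare}
Parameters chosen as in \cite[Assumption~4.1]{warh} satisfy Assumption~\ref{ass:par}.
\end{lemma}

Thus Theorem~\ref{thm:inner} contains \cite[Theorem~3.9]{warh}, and the next theorem contains \cite[Proposition~4.2]{warh}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:main} and~\ref{ass:par}, every inner loop of the dual TIGRA algorithm is finite, every iterate satisfies $x_{j,k}\in\cB_{\alpha_j}$, and the algorithm stops at a finite index $j^*$ with $\alpha_{j^*}\ge\astar$. For each $j\le j^*$ the inner iteration, if continued, converges to the unique global minimizer $\xaj$ of $\Phi_{\alpha_j}$, and
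\begin{equation}\label{eq:final}
 \|x_{j,k^*}-\xaj\|\le\frac{C_j}{\gamma\alpha_j\mu_{\alpha_j}}\le\frac{\delta}{K_{\alpha_j}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $n$ be the largest index with $\alpha_n\ge\astar$. Suppose that a level $j\le n$ is entered with $x_{j,0}\in\cB_{\alpha_j}$, as is the case for $j=0$. By Theorem~\ref{thm:inner}, the inner iterates stay in $\cB_{\alpha_j}$ and converge to $\xaj$, and their gradients tend to zero. Hence $k^*(j)$ is finite, and \eqref{eq:final} follows from \eqref{eq:err}. If $j<n$, Proposition~\ref{pro:update} applies because $d_{\astar}\le d_{\alpha_{j+1}}$, and it gives $x_{j,k^*}\in\cB_{\alpha_{j+1}}$. By induction, these statements hold at every level $j\le n$ that is reached.

It remains to see that the algorithm stops at level $n$ if it gets there. Since $\alpha_n<\astar/\qa$, the estimates \eqref{eq:final} and \eqref{eq:res} give
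\begin{align*}
 \|F(x_{n,k^*})-\yd\|
 &\le K_{\alpha_n}\|x_{n,k^*}-x_{\alpha_n}^\delta\|+\delta+2\varrho\alpha_n\\
 &\le2\delta+\frac{2\delta}{\qa(s-2)}\le\tau\delta .\qedhere
\end{align*}
\end{proof}

\begin{remark}
The explicit upper bound in \eqref{eq:beta} serves only to make the second bracket in \eqref{eq:brackets} nonnegative. Theorems~\ref{thm:inner} and~\ref{thm:main} therefore remain true if it is replaced by the test $\beta_kR_\alpha(x_{k+1},x_k)\le D(x_{k+1},x_k)$. In particular, they do not depend on the formula for $M_\alpha$. They hold for the step-size rule of \cite{warh} with any constant $M_\alpha>0$ for which $R_\alpha(x_{k+1},x_k)\le M_\alpha D(x_{k+1},x_k)$ along the iteration, which is the property stated for $M_\alpha$ in \cite[Proposition~3.8]{warh}.
\end{remark}

\section{Proofs of the auxiliary results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:lp}}\label{ssec:lp}

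Put $h:=z-x$ and $v(t):=x+th$, so that $\|v(t)\|\le b$ on $[0,1]$. All sums run over the indices with $h_i\ne0$. The derivative of $u\mapsto|u|^p/p$ is locally absolutely continuous. Taylor's formula in each coordinate and monotone convergence thus give
\[
 D(z,x)=(p-1)\int_0^1(1-t)S(t)\,dt,\qquad S(t):=\sum_i|v_i(t)|^{p-2}h_i^2 .
\]
For all but countably many $t$, none of these $v_i(t)$ vanishes, and H\"older's inequality with exponents $2/p$ and $2/(2-p)$ yields
\[
 \|h\|^p=\sum_i\big(|v_i(t)|^{p-2}h_i^2\big)^{p/2}|v_i(t)|^{p(2-p)/2}\le S(t)^{p/2}\,b^{p(2-p)/2}.
\]
(For $p=2$ this is trivial.) Hence $S(t)\ge b^{p-2}\|h\|^2$ almost everywhere, and the lemma follows by integration. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{ssec:compare}

Conditions (\ref{p:init}) and (\ref{p:tau}) are imposed in \cite{warh} as well, the latter with equality.

For (\ref{p:q}) we may suppose $A>0$. The choice in \cite{warh} satisfies $\rho\sigma\alpha_0(1-\qa)\le d_{\astar}/3$, where
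\[
 \rho\ge2A^{p-1},\qquad\sigma=\frac{s\varrho K}{c_A\gamma\astar},\qquad c_A=\frac{p-1}2(3A)^{p-2}\le A^{p-2}.
\]
As $\alpha_0\ge\astar$, we get $\rho\sigma\alpha_0\ge s\varrho KA/\gamma$, and (\ref{p:q}) follows.

With the index $j$ suppressed, the step-sizes of \cite{warh} are
\[
 \beta_k=\min\Big\{\frac{\gamma\alpha\min\{1,\theta\Delta_k\}}{\|\nabla\Pa(x_k)\|^2},\ \frac1{2M_\alpha}\Big\},
\]
where $\theta>0$ does not depend on $k$ and the first entry is ignored if the gradient vanishes. The lower bound in \eqref{eq:beta} holds with $\eta=\min\{\gamma\alpha,\gamma\alpha\theta,1/(2M_\alpha)\}$. The constant $M_\alpha$ is the sum of $K_\alpha^2/c_p(\alpha)+\alpha$ and further positive terms, where
\[
 0<c_p(\alpha)\le\tfrac{p-1}2\big(3(r_\alpha+A)\big)^{p-2}\le\mu_\alpha .
\]
Hence $2M_\alpha\ge\Lambda_\alpha$, which gives the upper bound in \eqref{eq:beta} and proves (\ref{p:beta}).

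Finally, the constant $\bar c_A$ of \cite{warh} is our $\mu_{\alpha_j}$, so the tolerances there satisfy
\[
 C_j\le\gamma\alpha_j\min\Big\{\frac{d_{\alpha_{j+1}}}{3r_{\alpha_j}},\ \frac{\delta\mu_{\alpha_j}}{K_{\alpha_j}+c\,r_{\alpha_j}\mu_{\alpha_j}}\Big\}.
\]
This implies (\ref{p:C}). \qed

\section{Conclusions}

Global convergence of the dual TIGRA method follows from the lower bound \eqref{eq:lower}, with the upper bound \eqref{eq:upper} fixing the step-size. The argument also gives somewhat more than the original one. By \eqref{eq:lower}, $\Pa-\gamma\alpha f_p$ is convex on the whole ball $B_{r_\alpha}(\xa)$, and not only along its diameters. The constant step-size $1/\Lambda_\alpha$ needs no line search and converges linearly by \eqref{eq:rate}. Finally, Assumption~\ref{ass:par}\,(\ref{p:q}) does not involve $\alpha_0$, whereas the condition in \cite{warh} forces $1-\qa=O(1/\alpha_0)$. One factor $\qa$ thus serves all starting points, and $j^*\le\log(\alpha_0/\astar)/\log(1/\qa)$ grows at most logarithmically in $\alpha_0$.

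\section*{List of constants}

\begin{center}
\begin{tabular}{lll}
 $L,\ c,\ s,\ \varrho$ & data of the problem & Assumption~\ref{ass:main}\\
 $\gamma,\ \astar$ & convexity margin, parameter threshold & Section~\ref{sec:prelim}\\
 $A,\ K$ & bounds for $\|\xa\|$ and $\|F'(\xa)\|$ & Lemma~\ref{lem:apriori}\\
 $r_\alpha,\ d_\alpha$ & radii of the norm ball and the Bregman ball & \eqref{eq:ball}\\
 $K_\alpha,\ \mu_\alpha$ & local constants for $F$ and $D$ & \eqref{eq:const}\\
 $\Lambda_\alpha$ & reciprocal of the step-size bound & \eqref{eq:const}
\end{tabular}
\end{center}

\end{document}
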